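\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{\bf A Short Proof of the Feedback Theorem for the Linear-Quadratic Stackelberg Game of BSDEs with Partial Information}
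\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} This paper revisits the linear-quadratic (LQ) Stackelberg game of backward stochastic differential equations (BSDEs) studied by Zheng and Shi, in which the leader observes two Brownian motions and the follower observes one of them. The coefficients are deterministic and bounded, the state weights are positive semidefinite, and the control weights are uniformly positive definite. Their main theorem represents the leader's optimal control as a feedback of the state and its estimate, provided that four Riccati equations are solvable. A scalar example shows that the coefficients printed in the arXiv version need correction. We prove the theorem, with corrected coefficients, from one duality identity and one decoupling computation that serves both players. A separate comparison argument shows that the corrected Riccati equations are solvable on every finite horizon, so the solvability hypothesis can be dropped. The pension fund example is then solved in closed form.

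\vspace{2mm}

\noindent{\bf Keywords:} Stackelberg game, backward stochastic differential equation, partial information, linear-quadratic control, Riccati equation

\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower chooses a best response. The optimality conditions of the follower therefore become constraints for the leader. Yong \cite{Y02} treated the stochastic LQ case by stacking the leader's state and adjoint variables into a system of twice the dimension. Bensoussan et al.\ \cite{BCS} took the follower's Hamiltonian system as the leader's state equation. Shi et al.\ \cite{SWX} allowed the follower to have less information than the leader.

For a state governed by a BSDE \cite{PP}, Lim and Zhou \cite{LZ} obtained the optimal LQ feedback from one backward and one forward Riccati equation. Huang et al.\ \cite{HWX} studied backward control with partial information. Wang et al.\ \cite{WWY} solved the LQ problem for a single partially informed controller, and Li et al.\ \cite{LYY} allowed indefinite weights. Backward Stackelberg games with full information were considered by Zheng and Shi \cite{ZS0} and by Feng et al.\ \cite{FHH}. The latter paper represents the costs by Hilbert space operators and obtains global solvability in special cases. Sun et al.\ \cite{SWW} solved the Riccati equations of a forward zero-sum Stackelberg game under a convexity-concavity condition.

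The partially informed follower entered the backward game in Zheng and Shi \cite{ZS}. Their main result, Theorem 4.2, builds on Theorem 4.1 for the follower and gives a state estimate feedback for the leader. The proof inserts the follower's feedback into the dynamics and applies a maximum principle for conditional mean-field forward-backward equations. It then matches coefficients with the help of eleven auxiliary matrices. Solvability of the leader's four Riccati equations is assumed there and left as an open problem. We know of no other proof of this theorem. All our references to \cite{ZS} concern the arXiv version of October 2019.

We work in the LQ setting of \cite{ZS}, recalled as assumption {\bf(L)} below, and obtain the following.

(1) Theorems 4.1 and 4.2 of \cite{ZS} are false as printed, as Subsection 4.3 shows. What we prove are corrected versions. They concern the same game and the same terminal values, and the feedback laws have the same form.

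(2) The proof is short for two reasons. First, in the original adjoint variables both players face the same Hamiltonian system, and conditional expectation enters only one of its coefficients. Second, such coefficients multiply like pairs of matrices. A single computation (Lemma 3.1) thus decouples both systems, and the leader's optimality follows from a few lines of duality. No maximum principle is needed, and the nonlinear results of \cite[Section 3]{ZS} are neither used nor reproved.

(3) Under {\bf(L)}, the corrected Riccati equations are solvable for every $T$, although the leader's block weights are indefinite (Proposition 3.1). This goes beyond \cite{ZS}. A reader who assumes solvability, as is done there, may skip Subsection 3.2.

(4) The pension fund game of \cite{ZS} is solved explicitly.

Several ingredients are borrowed. The two-Riccati scheme is from \cite{LZ}, and the choice of variables is that of \cite{BCS,FHH}. The splitting into estimate and error follows the mean-field LQ theory of Yong \cite{Y13}. The follower's theorem is essentially the problem of \cite{WWY} with a forcing term. The positivity argument for linear matrix equations goes back to Wonham \cite{W}, and Sun \cite{Sun} trapped a zero-sum Riccati solution between two one-player solutions. We have not seen elsewhere the class of matrices and the barriers used in Subsection 3.2.

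Section 2 states the game. Section 3 solves a general Hamiltonian system, and Section 4 applies the result to the follower and the leader. Section 5 treats the pension fund, and Section 6 concludes.

\section{Problem Formulation}

Fix $T>0$ and two independent one-dimensional Brownian motions $W_1,W_2$, called $W,\widetilde W$ in \cite{ZS}. Let $\mathcal F_t$ be the augmented filtration of $(W_1,W_2)$ and $\mathcal G_t$ that of $W_1$. We write $L^2_{\mathcal F}$ and $L^2_{\mathcal G}$ for the spaces of square integrable progressively measurable processes, and $\mathbb S^d$ for the symmetric $d\times d$ matrices. The estimate $\hat u(t)=\E[u(t)|\mathcal G_t]$ is the orthogonal projection of $u\in L^2_{\mathcal F}$ onto $L^2_{\mathcal G}$. The time variable is usually omitted, and $j$ always runs over $\{1,2\}$.

The follower chooses $v_1\in\mathcal U_1=L^2_{\mathcal G}(0,T;\R^{k_1})$ and the leader chooses $v_2\in\mathcal U_2=L^2_{\mathcal F}(0,T;\R^{k_2})$. Given $\xi\in L^2_{\mathcal F_T}(\Omega;\R^n)$, the state solves
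\begin{equation}\label{state}
-dy=\Big(Ay+B_1v_1+B_2v_2+\sum_jC_jz_j\Big)dt-\sum_jz_j\,dW_j,\qquad y(T)=\xi.
\end{equation}
The costs are
\begin{align*}
J_1(v_1,v_2)&=\frac12\E\int_0^T\Big[\langle Q_1y,y\rangle+\sum_j\langle S_jz_j,z_j\rangle+\langle R_1v_1,v_1\rangle\Big]dt+\frac12\langle G_1y(0),y(0)\rangle,\\
J_2(v_1,v_2)&=\frac12\E\int_0^T\Big[\langle Q_2y,y\rangle+\sum_j\langle N_jz_j,z_j\rangle+\langle R_2v_2,v_2\rangle\Big]dt+\frac12\langle G_2y(0),y(0)\rangle.
\end{align*}

\noindent{\bf(L)} {\it All coefficients are deterministic, measurable and bounded. The weights are symmetric, with $Q_i,S_j,N_j,G_i\ge0$ and $R_i\ge\varepsilon I$ for some $\varepsilon>0$.}

\medskip

These are (L1)--(L3) of \cite{ZS}, with $R_i>0$ understood uniformly. That reading is implicit in \cite[Remark 4.1]{ZS}, and it is needed. Indeed, for $n=1$, $R_1(t)=t$, $B_1=G_1=\xi=1$ and the other data in \eqref{state} and $J_1$ equal to zero, the infimum of $J_1$ is $0$ and is not attained.

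Under {\bf(L)}, $J_1(\cdot,v_2)$ is a continuous, uniformly convex quadratic functional on $\mathcal U_1$. It therefore has a unique minimizer $\Gamma(v_2)$.

\begin{definition}
A pair $(\bar v_1,\bar v_2)$ is a Stackelberg equilibrium if $\bar v_1=\Gamma(\bar v_2)$ and $\bar v_2$ minimizes $v_2\mapsto J_2(\Gamma(v_2),v_2)$ over $\mathcal U_2$.
\end{definition}

We use the following filtering rule \cite[Lemma 5.4]{X}. If $du=a\,dt+\sum_jb_j\,dW_j$, with $u(0)$ deterministic and $a,b_j\in L^2_{\mathcal F}$, then
\begin{equation}\label{filter}
d\hat u=\hat a\,dt+\hat b_1\,dW_1 .
\end{equation}
For step integrands this follows from the independence of $W_1$ and $W_2$, and the general case follows by approximation.

\section{The General Hamiltonian System}

For bounded deterministic matrix functions $M_e,M_f$, let $\bM=[M_e,M_f]$ be the operator
\[
\bM u=M_e(u-\hat u)+M_f\hat u .
\]
The subscripts stand for error and filter. Sums, products and inverses of these operators are computed componentwise, and an ordinary matrix $M$ is identified with $[M,M]$. Put
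\[
\bM_{(1)}=\bM,\qquad \bM_{(2)}=M_e .
\]
If $M_e,M_f$ are Lipschitz and $u$ is as in \eqref{filter}, that rule gives
\begin{equation}\label{product}
d(\bM u)=(\dot{\bM}u+\bM a)\,dt+\sum_j\bM_{(j)}b_j\,dW_j .
\end{equation}
Since $\E|\bM u(t)|^2\le c\,\E|u(t)|^2$, linear SDEs and BSDEs with such coefficients and square integrable data are uniquely solvable. The usual contraction proofs in exponentially weighted $L^2$ norms apply without change.

Let $d=n$ or $d=2n$. When $d=2n$, the matrices $A$ and $C_j$ act on $\R^n\times\R^n$ as $\mathrm{diag}(A,A)$ and $\mathrm{diag}(C_j,C_j)$. Take bounded $\mathbb S^d$-valued functions $Q,V_1,V_2,K_e,K_f$ and a matrix $G\in\mathbb S^d$, and put $\bK=[K_e,K_f]$. For $g\in L^2_{\mathcal F}$ and $\zeta\in L^2_{\mathcal F_T}$, consider
\begin{equation}\label{ham}
\left\{\begin{aligned}
dX&=(A^\top X+QY)\,dt+\sum_j(C_j^\top X+V_jZ_j)\,dW_j,& X(0)&=GY(0),\\
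-dY&=\Big(AY+\sum_jC_jZ_j-\bK X+g\Big)dt-\sum_jZ_j\,dW_j,& Y(T)&=\zeta .
\end{aligned}\right.
\end{equation}

\subsection{Decoupling}

For unknowns $\bS=[\Sigma_e,\Sigma_f]$ and $\bP=[\Pi_e,\Pi_f]$, set
\[
\bL_j=(I+\bS_{(j)}V_j)^{-1},\qquad \bH=[H_e,H_f]=\bK+\sum_jC_j\bL_j\bS_{(j)}C_j^\top ,
\]
and consider the Riccati equations
\begin{align}
-\dot{\bS}&=A\bS+\bS A^\top-\bS Q\bS+\bH, &\bS(T)&=0,\label{ric1}\\
\dot{\bP}&=A^\top\bP+\bP A-\bP\bH\bP+Q, &\bP(0)&=G.\label{ric2}
\end{align}
Read componentwise, these are four matrix equations, to be solved in the order $\Sigma_e,\Sigma_f,\Pi_e,\Pi_f$. Explicitly, with $\Psi(M,N)=(I+MN)^{-1}M$,
\begin{equation}\label{H}
H_\nu=K_\nu+C_1\Psi(\Sigma_\nu,V_1)C_1^\top+C_2\Psi(\Sigma_e,V_2)C_2^\top,\qquad \nu=e,f .
\end{equation}
The next subsection verifies the following condition for both players.

\medskip

\noindent{\bf(R)} {\it Equations \eqref{ric1} and \eqref{ric2} have Lipschitz solutions on $[0,T]$ for which $I+\bS_{(j)}V_j$ and $I+\bP\bS$ have bounded inverses.}

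\medskip

Under {\bf(R)}, let $(\phi,\eta_1,\eta_2)$ solve the linear BSDE
\begin{equation}\label{phi}
-d\phi=\big[(A-\bS Q)\phi+h\big]dt-\sum_j\eta_j\,dW_j,\qquad \phi(T)=\zeta,
\end{equation}
where $h=g+\sum_jC_j\bL_j\eta_j$. Then let $\varphi$ solve the linear SDE
\begin{equation}\label{varphi}
\begin{aligned}
d\varphi={}&\big[(A^\top-\bP\bH)\varphi+\bP h\big]dt\\
&+\sum_j\big[C_j^\top\chi+(V_j-\bP_{(j)})\bL_j(\eta_j-\bS_{(j)}C_j^\top\chi)\big]dW_j,\qquad\varphi(0)=0,
\end{aligned}
\end{equation}
where $\chi=(I+\bP\bS)^{-1}(\varphi+\bP\phi)$.

\begin{lemma}\label{dec}
Under {\bf(R)}, system \eqref{ham} has a square integrable adapted solution satisfying
\begin{equation}\label{rel}
Y=\phi-\bS X,\qquad Z_j=\bL_j(\eta_j-\bS_{(j)}C_j^\top X),\qquad X=\bP Y+\varphi .
\end{equation}
\end{lemma}

\begin{proof}
Insert the first two formulas of \eqref{rel} into the forward equation of \eqref{ham}. Solve the resulting linear SDE with $X(0)=(I+G\Sigma_f(0))^{-1}G\phi(0)$, and define $Y,Z_j$ by those formulas. Then $X(0)=GY(0)$, $Y(T)=\zeta$, and
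\[
\sum_jC_jZ_j-\bK X+g=h-\bH X .
\]
By \eqref{product}, the $dW_j$ coefficient of $dY$ is $\eta_j-\bS_{(j)}(C_j^\top X+V_jZ_j)=Z_j$. By \eqref{ric1}, the drift of $-dY$ is
\[
(A-\bS Q)\phi+h+\dot{\bS}X+\bS\big(A^\top X+Q\phi-Q\bS X\big)=AY+h-\bH X .
\]
Thus \eqref{ham} holds.

Now put $\varphi^*=X-\bP Y$. Then $\varphi^*(0)=0$ and $(I+\bP\bS)X=\varphi^*+\bP\phi$. By \eqref{product} and \eqref{ric2}, the drift of $\varphi^*$ is
\[
A^\top X+QY-\dot{\bP}Y+\bP(AY+h-\bH X)=(A^\top-\bP\bH)\varphi^*+\bP h,
\]
and its $dW_j$ coefficient is $C_j^\top X+(V_j-\bP_{(j)})Z_j$. So $\varphi^*$ solves \eqref{varphi}, and $\varphi^*=\varphi$ by uniqueness.
\end{proof}

\subsection{Solvability of The Riccati Equations}

The leader's weights are indefinite, so we need a substitute for the positive semidefinite cone. For $P\in\mathbb S^n$ and $\rho\ge0$, put
\[
L_\rho(P)=\mat{-\rho I}{P}{P}{0},\qquad U_\rho(P)=\mat{0}{P}{P}{\rho I},
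\]
and define
\begin{align*}
\cP^n_\rho&=\{M\in\mathbb S^n:\ 0\le M\le\rho I\},\\
\cP^{2n}_\rho&=\{M\in\mathbb S^{2n}:\ L_\rho(M^0)\le M\le U_\rho(M^0)\text{ for some }M^0\in\cP^n_\rho\}.
\end{align*}
We call $M^0$ a \emph{core} of $M$. These sets are compact and convex, and they increase with $\rho$. A measurable function is \emph{of class $\cP$} if it takes values in a single $\cP^d_\rho$ and, when $d=2n$, has a measurable core. The class is closed under sums and under $M\mapsto C_jMC_j^\top$. Moreover,
\begin{equation}\label{ex}
\mat{0}{M_1}{M_1}{M_2}\in\cP^{2n}_\rho,\ \text{with core }M_1,\qquad\text{whenever }M_1,M_2\in\cP^n_\rho .
\end{equation}

\begin{lemma}\label{alg}
For $M,N\in\cP^d_\rho$, the matrix $I+MN$ is invertible. On $\cP^d_\rho\times\cP^d_\rho$, the symmetric matrix $\Psi(M,N)$ is nondecreasing in $M$ and nonincreasing in $N$. If $M(\cdot)$ and $N(\cdot)$ are of class $\cP$, so is $\Psi(M(\cdot),N(\cdot))$.
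\end{lemma}

\begin{proof}
For $d=n$, the eigenvalues of $MN$ are those of $M^{1/2}NM^{1/2}\ge0$, so $I+MN$ is invertible. Let $d=2n$. For $u=(u_1,u_2)$ write $u'=(u_1,0)$, $u''=(0,u_2)$ and $u^\sharp=u''-u'$. Then
\[
\langle Mu,u^\sharp\rangle=\big\langle(U_\rho(M^0)-M)u',u'\big\rangle+\big\langle(M-L_\rho(M^0))u'',u''\big\rangle\ge0 .
\]
Equality forces $Mu=U_\rho(M^0)u'+L_\rho(M^0)u''=(M^0u_2,M^0u_1)$. Suppose that $w+MNw=0$, and put $u=Nw$. Then
\[
0=\langle w+Mu,u^\sharp\rangle=\langle Nw,w^\sharp\rangle+\langle Mu,u^\sharp\rangle,
\]
so both terms vanish. The equality case, used twice, gives $w_i+M^0N^0w_i=0$ for $i=1,2$. Hence $w=0$.

Wherever $\Lambda=(I+MN)^{-1}$ exists, $\Psi=\Lambda M=M\Lambda^\top$ is symmetric, and
\begin{equation}\label{dPsi}
d\Psi=\Lambda\,(dM)\,\Lambda^\top-\Psi\,(dN)\,\Psi .
\end{equation}
Integrating along segments in the convex set $\cP^d_\rho$ proves the monotonicity. For $d=n$ it yields $0\le\Psi(M,N)\le M$, which proves the last assertion in that case.

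For $d=2n$, let $P\in\cP^n_\rho$, $\kappa\ge0$, $U=U_\kappa(P)$ and $\Lambda_0=(I+PN^0)^{-1}$. The product
\[
UL_\rho(N^0)=\mat{PN^0}{0}{\kappa N^0-\rho P}{PN^0}
\]
is block triangular. Using $N\ge L_\rho(N^0)$ and $I-N^0\Lambda_0P=\Lambda_0^\top$, we obtain
\begin{align}
UNU&\ge UL_\rho(N^0)U=\mat{0}{PN^0P}{PN^0P}{\kappa(N^0P+PN^0)-\rho P^2},\label{b1}\\
\Psi(U,N)&\le\Psi(U,L_\rho(N^0))=\mat{0}{\Psi(P,N^0)}{\Psi(P,N^0)}{\kappa\Lambda_0\Lambda_0^\top+\rho\Psi(P,N^0)^2}.\label{b2}
\end{align}
With $P=M^0$ and $\kappa=\rho$, this gives $\Psi(M,N)\le\Psi(U,N)\le U_{\rho'}(\Psi(M^0,N^0))$, where $\rho'$ depends only on $\rho$ and $n$.

The matching lower bound follows from the reflection
\begin{equation}\label{refl}
M^\dagger=-OMO^\top,\qquad O=\mat{0}{-I}{I}{0}.
\end{equation}
This involution reverses the order and exchanges $L_\rho(P)$ with $U_\rho(P)$. Hence it preserves $\cP^{2n}_\rho$ and cores. It also satisfies $\Psi(M^\dagger,N^\dagger)=\Psi(M,N)^\dagger$.
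\end{proof}

\begin{lemma}\label{ric}
Let $A,C_j$ be bounded and measurable, and let $Q,K,V_j$ and the constant matrix $D$ be of class $\cP$. Then the equation
\[
-\dot\Sigma=F(t,\Sigma):=A\Sigma+\Sigma A^\top-\Sigma Q\Sigma+K+\sum_jC_j\Psi(\Sigma,V_j)C_j^\top,\qquad\Sigma(T)=D,
\]
has a unique Lipschitz solution of class $\cP$ on $[0,T]$.
\end{lemma}

\begin{proof}
Uniqueness holds because $F(t,\cdot)$ is Lipschitz on each $\cP^d_\rho$, uniformly in $t$. Fix $\rho$ such that $Q,K,V_j,D$ take values in $\cP^d_\rho$.

\emph{Step 1: barriers give existence.} Suppose that Lipschitz functions $\underline\Sigma\le\overline\Sigma$ satisfy
\[
-\dot{\underline\Sigma}\le F(t,\underline\Sigma),\qquad-\dot{\overline\Sigma}\ge F(t,\overline\Sigma),\qquad\underline\Sigma(T)\le D\le\overline\Sigma(T).
\]
Suppose also that all matrices between $\underline\Sigma(t)$ and $\overline\Sigma(t)$ lie in a fixed $\cP^d_{\rho'}$. By Lemma \ref{alg} and compactness, $\cP^d_{\rho'}$ has a bounded convex open neighborhood $\mathcal O\subset\mathbb S^d$ on which $(I+\Sigma V_j(t))^{-1}$ is bounded uniformly in $t$. Thus $F$ is bounded and Lipschitz on $\mathcal O$, and there is a local solution $\Sigma$ starting from $D$ at time $T$.

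As long as $\Sigma$ stays in $\mathcal O$, formula \eqref{dPsi} shows that $\Delta=\overline\Sigma-\Sigma$ satisfies
\[
-\dot\Delta=\tilde A\Delta+\Delta\tilde A^\top+\sum_j\int_0^1\tilde C_{j,s}\Delta\tilde C_{j,s}^\top\,ds+\Theta,\qquad\Delta(T)\ge0.
\]
Here $\tilde A=A-\frac12(\overline\Sigma+\Sigma)Q$, $\tilde C_{j,s}=C_j(I+(\Sigma+s\Delta)V_j)^{-1}$ and $\Theta=-\dot{\overline\Sigma}-F(t,\overline\Sigma)\ge0$. Regard these bounded coefficients as given. Variation of constants with respect to $\tilde A$ turns the equation into a linear Volterra equation whose Picard iterates, started at $0$, are all positive semidefinite. Hence $\Delta\ge0$, and likewise $\Sigma\ge\underline\Sigma$. The solution therefore remains in the compact set $\cP^d_{\rho'}\subset\mathcal O$, and it extends to $[0,T]$ between the barriers.

\emph{Step 2: $d=n$.} We have $F(t,0)=K\ge0$ and $F(t,\kappa I)\le c(1+\kappa)I$ for all $\kappa\ge0$, with some constant $c>0$. So we may take $\underline\Sigma=0$ and $\overline\Sigma=\kappa(t)I$, where
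\begin{equation}\label{kappa}
\kappa(t)=(1+\rho)e^{c(T-t)}-1 .
\end{equation}

\emph{Step 3: $d=2n$.} By Step 2, the $n$-dimensional equation whose data are the cores $Q^0,K^0,V_j^0,D^0$ has a solution $P$ of class $\cP$. Enlarge $\rho$ so that $P(t)\in\cP^n_\rho$. From \eqref{b1}, \eqref{b2} and $K\le U_\rho(K^0)$ we get
\[
F(t,U_\kappa(P))\le\mat{0}{-\dot P}{-\dot P}{c(1+\kappa)I}\qquad\text{for all }\kappa\ge0,
\]
with a new constant $c>0$ independent of $\kappa$. With $\kappa(t)$ as in \eqref{kappa}, $\overline\Sigma=U_{\kappa(t)}(P)$ is therefore an upper barrier. It is also an upper barrier for the data reflected by \eqref{refl}, since they have the same cores. The matrix $O$ commutes with $A$ and $C_j$, so reflecting back shows that $\underline\Sigma=L_{\kappa(t)}(P)$ is a lower barrier. Every matrix between the two lies in $\cP^{2n}_{\kappa(0)}$ and has core $P(t)$. Step 1 completes the proof.
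\end{proof}

\begin{proposition}\label{prop}
If $Q,V_j,K_e,K_f,G$ are of class $\cP$, then \eqref{ric1} and \eqref{ric2} have unique solutions with components of class $\cP$, and {\bf(R)} holds.
\end{proposition}

\begin{proof}
Lemma \ref{ric} with $K=K_e$ and $D=0$ gives $\Sigma_e$. To obtain $\Sigma_f$, apply it with $D=0$ and $K=K_f+C_2\Psi(\Sigma_e,V_2)C_2^\top$, omitting the term $j=2$. This $K$ is of class $\cP$ by Lemma \ref{alg}, and so are $H_e$ and $H_f$ in \eqref{H}. To obtain $\Pi_\nu$, reverse time and apply Lemma \ref{ric} with $(A,C_j,Q,K,D)$ replaced by $(A^\top,0,H_\nu,Q,G)$. The inverses in {\bf(R)} exist and are bounded by Lemma \ref{alg} and compactness.
\end{proof}

\section{The Linear Quadratic Problem}

Put $K_i=B_iR_i^{-1}B_i^\top$. We view a trajectory of \eqref{state} as the element $\theta=(y(0),y,z_1,z_2)$ of the Hilbert space $\R^n\times(L^2_{\mathcal F})^3$. The scalar products of this space and of $L^2_{\mathcal F}$ are both written $\ip{\cdot}{\cdot}$. Let $\theta^\xi$ be the uncontrolled trajectory. Let $\cL f$ be the trajectory with terminal value $0$ and with $f\in L^2_{\mathcal F}$ in place of $B_1v_1+B_2v_2$. Then
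\[
\theta=\theta^\xi+\cL(B_1v_1+B_2v_2),\qquad 2J_i=\ip{\cM_i\theta}{\theta}+\ip{R_iv_i}{v_i},
\]
where $\cM_1=\mathrm{diag}(G_1,Q_1,S_1,S_2)$ and $\cM_2=\mathrm{diag}(G_2,Q_2,N_1,N_2)$.

The adjoint of $\cL$ is given by $\cL^*(x_0,a,b_1,b_2)=x$, where
\begin{equation}\label{dual}
dx=(A^\top x+a)\,dt+\sum_j(C_j^\top x+b_j)\,dW_j,\qquad x(0)=x_0 .
\end{equation}
Indeed, if $\cL f=(y(0),y,z_1,z_2)$, then It\^o's formula for $\langle x,y\rangle$ gives
\[
\langle x_0,y(0)\rangle+\ip{a}{y}+\sum_j\ip{b_j}{z_j}=\ip{x}{f}.
\]

\subsection{Optimization for The Follower}

By convexity, $v_1=\Gamma(v_2)$ if and only if
\begin{equation}\label{foc}
\ip{\cM_1\theta}{\cL B_1u}+\ip{R_1v_1}{u}=0\qquad\text{for all }u\in\mathcal U_1 .
\end{equation}
Equivalently,
\begin{equation}\label{foc2}
v_1=-R_1^{-1}B_1^\top\hat x,\qquad x=\cL^*\cM_1\theta .
\end{equation}
By \eqref{dual}, equations \eqref{state} and \eqref{foc2} together form system \eqref{ham} for $(X,Y,Z_j)=(x,y,z_j)$, with
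\begin{equation}\label{dataF}
d=n,\quad Q=Q_1,\quad V_j=S_j,\quad G=G_1,\quad \bK=[0,K_1],\quad g=B_2v_2,\quad\zeta=\xi .
\end{equation}
Here $\Sigma_e=0$, since $K_e=0$. The equations for $P_1=\Sigma_f$ and $P_2=\Pi_f$ read
\begin{equation}\label{P}
\begin{aligned}
-\dot P_1&=AP_1+P_1A^\top-P_1Q_1P_1+H_f,&P_1(T)&=0,\\
\dot P_2&=A^\top P_2+P_2A-P_2H_fP_2+Q_1,&P_2(0)&=G_1,
\end{aligned}
\end{equation}
where $H_f=K_1+C_1(I+P_1S_1)^{-1}P_1C_1^\top$.

\begin{theorem}\label{follower}
Let {\bf(L)} hold, and let $\xi\in L^2_{\mathcal F_T}(\Omega;\R^n)$ and $v_2\in\mathcal U_2$. Equations \eqref{P} have unique positive semidefinite solutions, and the unique optimal control of the follower is
\[
\Gamma(v_2)=-R_1^{-1}B_1^\top(P_2\hat y+\hat\varphi).
\]
Here $\varphi$ is given by \eqref{phi} and \eqref{varphi} with the data \eqref{dataF}. The optimal state is the unique solution of \eqref{state} with this feedback inserted.
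\end{theorem}

\begin{proof}
The weights in \eqref{dataF} are of class $\cP$, so Proposition \ref{prop} and Lemma \ref{dec} give a solution of \eqref{state} and \eqref{foc2}. Projecting the last relation in \eqref{rel} yields $\hat x=P_2\hat y+\hat\varphi$. The closed-loop equation is a linear BSDE and hence has only one solution.
\end{proof}

By \eqref{filter}, $\hat\varphi$ solves a closed linear SDE driven by $W_1$, in which $\Pi_e$ does not appear. Thus the follower needs only the two equations \eqref{P}.

\subsection{Optimization for The Leader}

For the leader we use \eqref{ham} with $d=2n$, $g=0$ and
\begin{equation}\label{dataL}
\begin{gathered}
Q=\mat{0}{Q_1}{Q_1}{Q_2},\qquad V_j=\mat{0}{S_j}{S_j}{N_j},\qquad G=\mat{0}{G_1}{G_1}{G_2},\\
K_e=\mat{0}{0}{0}{K_2},\qquad K_f=\mat{0}{K_1}{K_1}{K_2},\qquad\zeta=\begin{pmatrix}0\\\xi\end{pmatrix}.
\end{gathered}
\end{equation}

\begin{theorem}\label{leader}
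Let {\bf(L)} hold and $\xi\in L^2_{\mathcal F_T}(\Omega;\R^n)$. With the data \eqref{dataL}, the four Riccati equations \eqref{ric1}--\eqref{ric2} have unique solutions of class $\cP$ on $[0,T]$. The game has a unique Stackelberg equilibrium, namely
\begin{align}
\bar v_2&=-R_2^{-1}B_2^\top\,(0\ \ I)\big[\Pi_eY+(\Pi_f-\Pi_e)\hat Y+\varphi\big],\label{v2}\\
\bar v_1&=-R_1^{-1}B_1^\top\,(I\ \ 0)\big[\Pi_f\hat Y+\hat\varphi\big].\label{v1}
\end{align}
Here $\phi,\varphi$ solve \eqref{phi} and \eqref{varphi}, and $(Y,Z_1,Z_2)$ is the unique solution of
\begin{equation}\label{Y}
-dY=\Big[(A-\bK\bP)Y-\bK\varphi+\sum_jC_jZ_j\Big]dt-\sum_jZ_j\,dW_j,\qquad Y(T)=\zeta .
\end{equation}
The second blocks of $Y,Z_1,Z_2$ form the equilibrium state. Moreover $(I+\bS\bP)Y=\phi-\bS\varphi$, and
\begin{equation}\label{Yhat}
-d\hat Y=\Big[(A-K_f\Pi_f)\hat Y-K_f\hat\varphi+\sum_jC_j\hat Z_j\Big]dt-\hat Z_1\,dW_1,\qquad\hat Y(T)=\E[\zeta|\mathcal G_T].
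\end{equation}
\end{theorem}

\begin{proof}
The weights are of class $\cP$ by \eqref{ex}, so Proposition \ref{prop} gives the Riccati solutions and {\bf(R)}. Let $(X,Y,Z_j)$ be the solution in Lemma \ref{dec}. Relations \eqref{rel} give \eqref{Y} and $(I+\bS\bP)Y=\phi-\bS\varphi$, and \eqref{filter} gives \eqref{Yhat}. Write $X=(x,q)$, $Y=(p,y)$ and $Z_j=(\ell_j,z_j)$. Then \eqref{v2} and \eqref{v1} say that
\[
\bar v_2=-R_2^{-1}B_2^\top q,\qquad\bar v_1=-R_1^{-1}B_1^\top\hat x .
\]
Put $u=-R_1^{-1}B_1^\top\hat q\in\mathcal U_1$, $\bar\theta=(y(0),y,z_1,z_2)$ and $\theta'=(p(0),p,\ell_1,\ell_2)$. Since $\bK X=(K_1\hat q,\,K_1\hat x+K_2q)$, the four block rows of \eqref{ham} are
\[
\begin{aligned}
x&=\cL^*\cM_1\bar\theta,&\qquad q&=\cL^*(\cM_1\theta'+\cM_2\bar\theta),\\
\theta'&=\cL B_1u,&\bar\theta&=\theta^\xi+\cL(B_1\bar v_1+B_2\bar v_2).
\end{aligned}
\]
The first and last rows, with \eqref{foc2}, show that $\bar v_1=\Gamma(\bar v_2)$.

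Take any $v_2\in\mathcal U_2$, and put $w_1=\Gamma(v_2)-\bar v_1$ and $w_2=v_2-\bar v_2$. The trajectory changes by $\delta=\cL(B_1w_1+B_2w_2)$. Subtract the conditions \eqref{foc} for $v_2$ and $\bar v_2$, both tested against $u$. As $w_1$ is $\mathcal G_t$-adapted, we get
\[
\ip{\cM_1\theta'}{\delta}=-\ip{R_1w_1}{u}=\ip{q}{B_1w_1}.
\]
On the other hand, the row for $q$ gives
\[
\ip{\cM_1\theta'+\cM_2\bar\theta}{\delta}=\ip{q}{B_1w_1+B_2w_2}.
\]
The difference of these identities is $\ip{\cM_2\bar\theta}{\delta}=\ip{q}{B_2w_2}=-\ip{R_2\bar v_2}{w_2}$. So the linear terms cancel in the expansion of $J_2$, and
\[
J_2(\Gamma(v_2),v_2)-J_2(\bar v_1,\bar v_2)=\tfrac12\ip{\cM_2\delta}{\delta}+\tfrac12\ip{R_2w_2}{w_2}.
\]
The right-hand side is positive unless $v_2=\bar v_2$.
\end{proof}

\subsection{Comparison with The Printed Formulas}

In this subsection, equation numbers preceded by ZS refer to \cite{ZS}. The vector $Y=(p,y)$ is the leader's backward state, as it is there. Set $\widetilde{\mathcal B}_2^\top=(0\ \ B_2^\top)$, $\mathcal D^\top=(B_2^\top P_2\ \ 0)$, $\widetilde\varphi=\varphi$ and
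\[
\Pi_3=\Pi_e,\qquad\Pi_4=\Pi_f-\Pi_e-\mat{0}{P_2}{P_2}{0}.
\]
Then \eqref{v2} becomes
\[
\bar v_2=-R_2^{-1}\widetilde{\mathcal B}_2^\top\Pi_3Y-R_2^{-1}\big[\widetilde{\mathcal B}_2^\top\Pi_4+\mathcal D^\top\big]\hat Y-R_2^{-1}\widetilde{\mathcal B}_2^\top\widetilde\varphi,
\]
which is the feedback law ZS(4.81). The remaining assertions of Theorem \ref{leader} are the counterparts of ZS(4.82)--(4.84). However, the equations that determine the coefficients differ from the printed ones. In particular, \eqref{phi} and \eqref{varphi} contain $dW_2$ terms that are absent from ZS(4.47) and ZS(4.63). Two examples show that the printed equations cannot be kept.

\begin{example}[The leader]
Let $n=k_1=k_2=1$, $B_i=R_i=G_i=\xi=1$, and let all other coefficients vanish. The best response is $v_1\equiv-y(0)$, so $y(0)=(1+\E\int_0^Tv_2\,dt)/(1+T)$. Minimizing $\E\int_0^Tv_2^2\,dt+y(0)^2$ gives
\[
\bar v_2\equiv-\frac1{(1+T)^2+T}.
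\]
Take $T$ so small that the printed Riccati equations are solvable. In the notation of \cite{ZS}, we have $P_2=1/(1+t)$, while $\widetilde{\mathcal A}_1,\widetilde{\mathcal A}_2,\mathcal C$ and $\widetilde\varphi$ vanish. Adding ZS(4.72) and ZS(4.73) shows that $Y=\hat Y$ and $X=(\Pi_3+\Pi_4)Y$ form a deterministic solution of ZS(4.40). Writing $\mathsf Q$ for the adjoint process called $Q$ there, that system gives
\[
\dot{\mathsf Q}=-P_2\mathsf Q,\qquad \dot p=\mathsf Q+P_2p=-v_2,\qquad\mathsf Q(0)=y(0)+p(0),\qquad p(T)=0.
\]
Hence $v_2$ is constant, $p(0)=Tv_2$ and $-v_2=y(0)+2p(0)$. As $y(0)=(1+Tv_2)/(1+T)$, the printed feedback is
\[
v_2\equiv-\frac1{(1+T)(1+2T)+T},
\]
which is not optimal. The cause is the term $G_1p(0)$ in the initial condition of ZS(4.39). That term belongs with the forward variable $x$, for which $x(0)=G_1y(0)$. It does not belong with the variable $\hat\varphi$ used there, which starts at $0$.
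\end{example}

\begin{example}[The follower]
Keep these data, but let $C_2=1$ and $v_2=0$. Every $v_1\in\mathcal U_1$ gives $z_2=0$, so the best response is still $-1/(1+T)$. The printed equation ZS(4.16) reads $\dot P_1+P_1+1=0$. The construction in \cite[Theorem 4.1]{ZS} therefore yields $v_1\equiv-1/(1+P_1(0))=-e^{-T}$, which is not optimal. The follower cannot influence $z_2$, and accordingly $C_2$ does not occur in \eqref{P}.
\end{example}

\section{Application to Pension Fund Management Problem}

In the pension model of \cite[Section 5]{ZS}, with benefit outgo and normal cost set to zero as they are there, $y$ is the value of the fund and $v_1,v_2$ are the contributions. Let the interest rate $r$ and the market prices of risk $\lambda_1,\lambda_2$ be bounded deterministic functions, and let $\beta$ be the discount rate. The data are
\[
n=1,\quad A=-r,\quad C_j=-\lambda_j,\quad B_i=-1,\quad R_i=e^{-\beta t},\quad G_i=2,\quad Q_i=S_j=N_j=0 .
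\]
The forward equation in \eqref{ham} gives $X=\mathcal E\,X(0)$, where $d\mathcal E=-\mathcal E(r\,dt+\sum_j\lambda_j\,dW_j)$ and $\mathcal E(0)=1$. Put
\[
a=\E\int_0^Te^{\beta t}\hat{\mathcal E}(t)^2dt,\qquad b=\E\int_0^Te^{\beta t}\mathcal E(t)^2dt,\qquad\mu=\E[\mathcal E(T)\xi].
\]
Here $\E\hat{\mathcal E}(t)^2=\exp\int_0^t(\lambda_1^2-2r)\,ds$ and $\E\mathcal E(t)^2=\exp\int_0^t(\lambda_1^2+\lambda_2^2-2r)\,ds$. It\^o's formula for $\mathcal EY$ gives $p(0)=-aq(0)$ and $y(0)=\mu-ax(0)-bq(0)$. The initial condition in \eqref{ham} reads $x(0)=2y(0)$ and $q(0)=2p(0)+2y(0)$. Solving these four equations, we find the optimal initial reserve and the equilibrium:
\[
y(0)=\frac{(1+2a)\mu}{(1+2a)^2+2b},\qquad\bar v_1(t)=2y(0)e^{\beta t}\hat{\mathcal E}(t),\qquad\bar v_2(t)=\frac{2y(0)}{1+2a}\,e^{\beta t}\mathcal E(t).
\]

\section{Concluding Remarks}

Under {\bf(L)}, the backward LQ game has a unique Stackelberg equilibrium on every finite horizon. It is a state estimate feedback determined by four Riccati equations, one linear BSDE and one linear SDE. The decoupling relies on deterministic coefficients and on the follower observing one of the driving Brownian motions. The solvability proof also relies on the signs of the weights. Random coefficients, indefinite cost weights and noisy observations are not covered.

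\end{document}
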